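# Optimal Word Length for Quantized Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits per coefficient a linear dynamical model needs. Rounding the coefficients costs an error proportional to the signal-to-noise ratio, which can be exponential in the system order. We show that raising the model order removes this cost. For every stationary scalar process with past–future information $I\le4^B$, some predictor with $B$ fractional bits has relative excess risk $O(\sqrt I\,2^{-B})$, and this rate is optimal. For autoregressive systems, a fast rate in $4^{-B}$ holds. It is governed by an arithmetic quantity $K$, the gain of the system at roots of unity. As a result, an identified system of order $p$ keeps the accuracy of least squares on $n$ samples with $B=\frac12\log_2n+\frac12\log_2\min\{K,n/p\}$ bits, up to doubly logarithmic terms. No shorter word suffices in the worst case.

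*Keywords:* System identification, quantization, geometry of numbers

## 1. Introduction

This paper applies the geometry of numbers to system identification. Metakalard et al. (2026) bound the generalization error of a model with $p$ parameters stored on $B$ bits in terms of $Bp$. They point out that $B$ should be chosen by weighing this error against the quantization error, but do not bound the latter. So the question remains: given $n$ samples, how large must $B$ be?

The classical answers are far apart. Statistical arguments suggest $\frac12\log_2n$ bits (Rissanen, 1978). Sensitivity analysis demands about $p\log_2\tau$ bits for $p$ clustered poles of time constant $\tau$ (Kaiser, 1965). We show that the second requirement disappears when the order may grow, and that the first can be too small by a factor of two.

### 1.1 Related Work

Quantized coefficients have been studied from three directions.

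- **Finite word length design.** The usual remedy for coefficient sensitivity is to change the realization, as in Gevers and Li (1993). We keep the direct form, which is the regression model used in identification. Dubickas (2024) counts integer polynomials of given integer Mahler measure, which implies that stable direct forms are scarce at low precision. That result does not say how well a given system can be approximated.

- **Lattice rounding.** Error feedback (Nielsen, 1989) and lattice reduction (Brisebarre et al., 2018) are used to quantize filters. The nearest plane method of Babai (1986) also underlies the quantization of neural networks (Chen et al., 2025). Its guarantee involves the Gram–Schmidt lengths of a basis. For the natural basis of a time series, these include the standard deviation of the output, so the signal-to-noise ratio remains in the bound.

- **Approximation by integer polynomials.** It is classical that finitely many algebraic points can obstruct such approximation (Ferguson, 1980). Smith (2024) uses lattice covering arguments to replace real polynomials by integer ones up to subexponential factors. Prediction requires a factor close to one and a prescribed constant term. Roots of unity also appear in a dual phenomenon, the periodicity of finitely valued processes with a spectral gap (Borichev et al., 2018).

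Our main external tool is the covering theorem of Regev and Stephens-Davidowitz (2024). The proofs also average over the model order, as Sharan et al. (2018) do to bound the error of real-valued predictors with short memory.

### 1.2 Contributions

The results have the following features.

- **Free of conditioning.** The quantization error is controlled by the past–future information, which is only logarithmic in the signal-to-noise ratio. This holds for multivariate processes, including ARX models, and the rate is optimal.
- **Fast rates.** For autoregressive systems, the signal-to-noise ratio in the rounding bound is essentially replaced by the gain $K$ at roots of unity.
- **A characterization for each system.** Reproducing a frequency response within a constant relative error takes $\log_2K+O(\log(2p\tau))$ bits, for every stable autoregressive system.
- **A rule for choosing $B$.** We obtain an error bound that is uniform over all quantized predictors, and a word length that is optimal up to doubly logarithmic terms.

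The good predictors are defined by closest vector problems. We do not give a polynomial-time algorithm to find them.

### 1.3 Paper Organization

Section 2 sets up the framework. Slow and fast rates are established in Sect. 3 and Sect. 4, and applied to identification in Sect. 5. Section 6 gives examples and Sect. 7 concludes.

## 2. Learning Framework

Throughout, $B\ge0$ is an integer, $q=2^B$, and $C$ denotes absolute constants that may change from line to line.

Let $(Z_t)$ be a centered, second-order stationary process in $\mathbb R^k$. Its first coordinate is the output $Y_t$, and the others are inputs or features. The class $\mathcal F_{B,N}$ consists of the predictors

$$f(X_t)=\sum_{j=1}^N w_j^TZ_{t-j},\qquad w_j\in2^{-B}\mathbb Z^k,$$

where $X_t=(Z_{t-1},\dots,Z_{t-N})$. Their risk is $L(f)=\mathbb E(Y_t-f(X_t))^2$, without clipping.

Let $\Gamma_m$ be the error covariance of the best linear prediction of $Z_t$ from its $m$ preceding values. These matrices decrease to a limit $\Gamma$.

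**Hypothesis 1.** The innovation covariance $\Gamma$ is positive definite.

Then $\sigma^2=\Gamma_{11}$ is the best risk of real-valued linear predictors of any order. Define

$$\mathcal E(f)=\frac{L(f)}{\sigma^2}-1,\qquad \mathcal E_{B,N}=\min_{f\in\mathcal F_{B,N}}\mathcal E(f),\qquad\mathcal E_B=\inf_N\mathcal E_{B,N}.$$

Our measure of complexity is

$$I_N=\frac12\sum_{m=0}^{N-1}\ln\frac{\det\Gamma_m}{\det\Gamma},\qquad I=\lim_{N\to\infty}I_N .$$

For a Gaussian process, $I$ is the mutual information between the past and the future.

Sections 4 and 5 concern a more specific setting, in which $z$ denotes the delay operator.

**Hypothesis 2.** We have $k=1$ and $A(z)Y_t=\eta_t$, where $(\eta_t)$ is a white noise of variance $\sigma^2>0$ and $A(z)=\prod_{i=1}^p(1-\lambda_iz)$ is a real polynomial with $p\ge1$ and $|\lambda_i|\le1-1/\tau$.

When $k=1$, a predictor is identified with $\hat A=1-\sum_jw_jz^j$. It is called stable if $\hat A$ has no zero in the closed unit disc. Under Hypothesis 2, with norms taken on the unit circle,

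$$\mathcal E(\hat A)=\|\hat A/A-1\|_2^2 .$$

The signal-to-noise ratio is $S=\mathbb EY_t^2/\sigma^2=\|1/A\|_2^2\le\tau^{2p}$. Since $\Gamma_m=\Gamma$ for $m\ge p$,

$$I=I_p\le\tfrac p2\ln S\le p^2\ln\tau. \tag{1}$$

The baseline is independent unbiased rounding of the coefficients, which gives

$$\mathcal E_{B,p}\le\tfrac14\,pS\,4^{-B}. \tag{2}$$

**Remark 1.** Here $B$ counts fractional bits. Since $\|\hat A\|_2\le\|A\|_\infty\sqrt{1+\mathcal E(\hat A)}$, the integer parts of a good predictor need at most $\log_2\|A\|_\infty+O(1)\le p+O(1)$ further bits, whatever $\tau$ is.

## 3. Error Bounds for Quantized Predictors

We write $\det\mathcal L$ and $\mu(\mathcal L)$ for the covolume and the covering radius of a lattice $\mathcal L$ within its linear span. A sublattice $\mathcal M$ is primitive if $\mathcal M=\mathcal L\cap\operatorname{span}\mathcal M$. The quotient $\mathcal L/\mathcal M$ is then the projection of $\mathcal L$ orthogonally to $\mathcal M$. For a parameter $\theta>0$, let

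$$\psi(\mathcal L)=\operatorname{rank}(\mathcal L)\ln\theta-\ln\det\mathcal L,\qquad\psi(\{0\})=0.$$

This potential is additive: $\psi(\mathcal L)=\psi(\mathcal M)+\psi(\mathcal L/\mathcal M)$. It attains a maximum over the sublattices of $\mathcal L$, because only finitely many of them have covolume below a given bound.

**Theorem 1 (Slow-rate bound).** *Under Hypothesis 1, let $\kappa=k\max_i\Gamma_{ii}/\sigma^2$. For every $B$ and every $N\ge1$ with $I_N\le N/2$,*

$$\mathcal E_{B,N-1}\le\frac{4I_N}{N}+C\kappa\,(N-1)\,4^{-B}.$$

*In particular, if $I<\infty$, some predictor of order at most $2I+2^B\sqrt{I/\kappa}$ with $B$ fractional bits satisfies*

$$\mathcal E(f)\le C\left(\sqrt{\kappa I}\;2^{-B}+\kappa I\,4^{-B}\right). \tag{3}$$

**Proof.** The idea is to discard the directions in which the lattice of integer filters is too coarse. Stationarity will show that, at some order, this barely harms prediction.

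Let $\mathcal L_m\subset L^2$ be the lattice of the random variables

$$x=\sum_{j=0}^{m-1}v_j^TZ_{-j},\qquad v_j\in\mathbb Z^k .$$

It has rank $km$ and covolume $\prod_{j<m}\sqrt{\det\Gamma_j}$. By stationarity, its elements with $v_0=0$ form an isometric copy of $\mathcal L_{m-1}$. Set

$$\nu^2=\max_i\Gamma_{ii},\qquad\theta=2\nu,\qquad\psi_*=k\ln\theta-\tfrac12\ln\det\Gamma,$$

and let $\Psi_m$ be the maximum of $\psi$ over the sublattices of $\mathcal L_m$.

*Step 1: the contribution of the present.* For a sublattice $\mathcal M\subset\mathcal L_m$, let $\mathcal M'$ be the kernel of $x\mapsto v_0$ on $\mathcal M$. Let $G\subset\mathbb Z^k$ be the image, of rank $s$. Then $\psi(\mathcal M')\le\Psi_{m-1}$.

The quotient $\mathcal M/\mathcal M'$ is the group $G$ with the quadratic form $Q(v_0)=\operatorname{dist}(x,\operatorname{span}\mathcal M')^2$. Since $\mathcal M'$ lies in the span of the past, $Q(v)\ge v^T\Gamma v$ on the span of $G$.

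Complete $G$ to a sublattice of $\mathbb Z^k$ of full rank by adding $k-s$ coordinate vectors. Hadamard's inequality for the form $\Gamma$ gives $\sqrt{\det\Gamma}\le\nu^{k-s}\det(\mathcal M/\mathcal M')$. Hence

$$\psi(\mathcal M/\mathcal M')\le\psi_*-(k-s)\ln2. \tag{4}$$

When $s=k$, we have the identity

$$\psi(\mathcal M/\mathcal M')=\psi_*-\ln[\mathbb Z^k:G]-\frac12\ln\frac{\det Q}{\det\Gamma}. \tag{5}$$

*Step 2: the choice of the order.* Let $\alpha=I_N/N\le1/2<\ln2$. We have $\Psi_0=0$ and $\Psi_N\ge\psi(\mathcal L_N)=N(\psi_*-\alpha)$. So some $m\in\{1,\dots,N\}$ satisfies $\Psi_m-\Psi_{m-1}\ge\psi_*-\alpha$. If $\mathcal M$ attains $\Psi_m$, additivity yields

$$\big[\Psi_{m-1}-\psi(\mathcal M')\big]+\big[\psi_*-\psi(\mathcal M/\mathcal M')\big]\le\alpha .$$

Both brackets are nonnegative, so each is at most $\alpha$.

By (4) and (5), the bound on the second bracket forces $s=k$, $G=\mathbb Z^k$ and $\det Q\le e^{2\alpha}\det\Gamma$. Since $Q\succeq\Gamma$, it follows that $Q\preceq e^{2\alpha}\Gamma$.

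By the bound on the first bracket, every quotient of $\mathcal M'$ satisfies

$$\psi(\mathcal M'/\mathcal M'')=\psi(\mathcal M')-\psi(\mathcal M'')\ge\psi(\mathcal M')-\Psi_{m-1}\ge-\alpha .$$

A quotient of rank $r\ge1$ thus has covolume at most $e^\alpha\theta^r\le(4\nu)^r$. Lemma 8 in Appendix A gives $\mu(\mathcal M')^2\le C\nu^2k(N-1)$.

*Step 3: rounding.* Since $G=\mathbb Z^k$, some $x\in\mathcal M$ has $v_0=qe_1$. Subtracting the closest element of $\mathcal M'$, we may assume that

$$\mathbb Ex^2\le q^2Q(e_1)+\mu(\mathcal M')^2\le q^2e^{2\alpha}\sigma^2+C\nu^2k(N-1).$$

Now $x/q$ is the prediction error of an element of $\mathcal F_{B,N-1}$, and $e^{2\alpha}-1\le4\alpha$. This proves the first claim. Taking $N=\lfloor2I+q\sqrt{I/\kappa}\rfloor+1$ gives (3). ∎

For scalar processes $\kappa=1$, and (3) cannot be improved, as proved in Appendix B.

**Theorem 2 (Optimality).** *For every $I_0\ge4^{-B}$, some scalar process has $I\le I_0$ and $\mathcal E_B\ge\frac1{13}\sqrt{I_0}\,2^{-B}$. Hence, for $4^{-B}\le I_0\le4^B$, the worst case of $\mathcal E_B$ over scalar processes with $I\le I_0$ is $\sqrt{I_0}\,2^{-B}$, up to absolute constants.*

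## 4. Fast Rate Bounds

Bound (3) is insensitive to conditioning, but it decays as $2^{-B}$, whereas (2) decays as $4^{-B}$. We now show that only the roots of unity prevent having both properties.

Under Hypothesis 2, define the *cyclotomic gain* $K$ as the least number $K\ge1$ such that

$$\prod_{\zeta\text{ of order }\ell}|A(\zeta)|\ \ge\ K^{-\varphi(\ell)}\qquad\text{for all }\ell\ge1 .$$

The product is over the $\varphi(\ell)$ primitive $\ell$-th roots of unity. Thus $K\le\|1/A\|_\infty$, but $K$ can stay bounded while $S$ and $\|1/A\|_\infty$ diverge (Sect. 6.2). Let

$$N_0=C_1\big(p+I\ln^3(I+2)\big),$$

where $C_1$ is a sufficiently large absolute constant. The next result is proved in Appendix C.

**Theorem 3 (Fast-rate bound).** *Under Hypothesis 2, for every $B$ and every integer $N\ge N_0$,*

$$\mathcal E_{B,N}\le C\left(N+\frac{K^2I^2}{N}\right)4^{-B}.$$

If $KI\le2^B\sqrt I$, apply this with $N=\lceil\max\{N_0,KI\}\rceil$. Otherwise apply (3). In both cases,

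$$\mathcal E_{B,N}\le C\Big(N_0\,4^{-B}+\min\big\{KI\,4^{-B},\ \sqrt I\,2^{-B}\big\}\Big)\quad\text{for }N=\lceil N_0+2^B\sqrt I\rceil. \tag{6}$$

The quantities $K$ and $I$ are obstacles for each individual system.

**Proposition 4.** *Under Hypothesis 2, let $\hat A\in\mathcal F_{B,N}$.*

*(i) If $K>2^{B+1}$, then $\|\hat A/A-1\|_\infty\ge1$ and $\mathcal E(\hat A)\ge1/(N+2p\tau)$.*

*(ii) If $\hat A$ is stable, $N\ge p$ and $\mathcal E(\hat A)\le3$, then $2N(B+1)\ge I/\ln2$.*

**Proof.** Let $P=q\hat A\in\mathbb Z[z]$.

(i) Choose $\ell$ such that the geometric mean of $1/|A(\zeta)|$ over the roots of order $\ell$ exceeds $2q$. The product of the values $P(\zeta)$ is an integer. If it is zero, then $\hat A(\zeta)=0$ for some $\zeta$. Otherwise, $|\hat A(\zeta)/A(\zeta)|>2$ for some $\zeta$. Either way $\|\hat A/A-1\|_\infty\ge1$, and Lemma 9 gives the second claim.

(ii) By stability, $P$ is coprime with its reciprocal $z^{\deg P}P(1/z)$. The shifts of these two polynomials therefore contain $2N$ independent elements of $\mathbb Z[z]_{<2N}$. For the norm $\|R/A\|_2$, this lattice has covolume $e^I$, and each of these elements has length $q\sqrt{1+\mathcal E(\hat A)}\le2q$. Hadamard's inequality gives $e^I\le(2q)^{2N}$. ∎

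Part (ii) gives a meaning to the bit count used by Metakalard et al. (2026). Up to a constant factor, an accurate stable model must store as many bits as the past shares with the future. Part (i) leads to the following characterization.

**Corollary 5.** *Under Hypothesis 2, let $B^\star$ be the least $B$ for which some $\hat A\in\bigcup_N\mathcal F_{B,N}$ satisfies $\|\hat A/A-1\|_\infty\le1/2$. Then*

$$\log_2K-1\ \le\ B^\star\ \le\ \log_2K+C\log_2(2p\tau).$$

*The upper bound is achieved by a stable model of order at most $\lceil N_0\rceil$.*

**Proof.** The lower bound is Proposition 4(i). For $N=\lceil N_0\rceil$, Theorem 3, Lemma 9 and (1) give a model with $\|\hat A/A-1\|_\infty^2\le(2p\tau)^CK^24^{-B}$. When this is at most $1/4$, the maximum principle shows that $\hat A$ is stable. ∎

Both branches of (6) are optimal up to logarithmic factors, as proved in Appendix D.

**Theorem 6 (Optimality at a given order).** *Let $K_0\ge4$ and $25p\le4^B$. Some system satisfying Hypothesis 2 with $K\le K_0$, $S\le K_0$ and $\tau\le pK_0/2$ has*

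$$\mathcal E_B\ge\frac1{180}\min\big\{K_0\,p\,4^{-B},\ \sqrt p\,2^{-B}\big\}.$$

## 5. Error Bounds for Learned Models

We now return to identification from one trajectory. Let $\tilde A$ be the real-valued least squares estimate of order $p$ computed from $Y_{1-p},\dots,Y_n$. Its excess risk is of order $p/n$, and the aim is to keep this accuracy after quantization. The proof of the next result is in Appendix E.

**Theorem 7.** *Assume Hypothesis 2 with i.i.d. Gaussian noise. Let $\delta\in(0,1)$ and $n\ge64p^3\tau/\delta$. With probability at least $1-\delta$, the estimate $\tilde A$ is stable and, uniformly over all predictors $\hat A$ of all orders,*

$$\mathcal E(\hat A)\le\frac92\,\|\hat A/\tilde A-1\|_2^2+\frac{16p}{n\delta}. \tag{7}$$

*Suppose in addition that*

$$4^B\ \ge\ n\,\min\{K,n/p\}\,\ln(4S)\,\ln^3\!\big(2+p\ln(4S)\big). \tag{8}$$

*Let $N$ be the order in (6) computed for $\tilde A$. Then, on the same event, a minimizer of the right-hand side of (7) over $\mathcal F_{B,N}$ satisfies $\mathcal E(\hat A)\le Cp/(n\delta)$.*

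The right-hand side of (7) is computable from the data. It therefore also certifies the output of any heuristic quantizer.

**Remark 2 (Choice of the word length).** Condition (8) reads

$$B\ \ge\ \tfrac12\log_2n+\tfrac12\log_2\min\{K,n/p\}+O\big(\log\log(16pS)\big).$$

Conversely, suppose that $25p\le4^B$ and that $\mathcal E_B=O(p/n)$ for all systems with $K,S\le K_0$. Then Theorem 6 forces

$$B\ \ge\ \tfrac12\log_2n+\tfrac12\log_2\min\{K_0,n/p\}-O(1).$$

This holds for every order and even when the system is known. The systems of Theorem 6 meet the sample size condition of Theorem 7 as soon as $n\ge32p^4K_0/\delta$.

## 6. Examples

We consider one system with the largest possible cyclotomic gain and one family for which it stays bounded.

### 6.1 Low-pass system

Let $A=(1-\rho z)^p$ with $\rho=1-1/\tau$ and $\tau\ge2$. The root $\zeta=1$ gives $K=\tau^p$. By Proposition 4(i), a model of order $p$ needs $B\ge p\log_2\tau-1$ to reach an excess risk below $1/(3p\tau)$. This recovers Kaiser's requirement.

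By Theorem 1 and (1), any accuracy $\varepsilon\le1$ is nevertheless reached with

$$B=\log_2\frac{p\sqrt{\ln\tau}}{\varepsilon}+O(1),\qquad N=O\!\left(\frac{p^2\ln\tau}{\varepsilon}\right).$$

The number of fractional bits drops from linear to logarithmic in $p$. The growth of the order is unavoidable: when $B<p\log_2\tau-1$, Proposition 4(i) requires $N\ge1/\varepsilon-2p\tau$.

### 6.2 Lightly damped resonances

Fix an even $p$ and distinct angles $\omega_1,\dots,\omega_{p/2}\in(0,\pi)$. Let the poles be $\rho e^{\pm i\omega_j}$ with $\rho=1-1/\tau$, and let $\tau\to\infty$. Constants in this example depend on $p$ and on the angles. We have $S\asymp\tau$, and Lemma 11(a) gives

$$I=-\frac12\sum_{i,j}\ln|1-\lambda_i\bar\lambda_j|=\frac p2\ln\tau+O(1).$$

By Proposition 4(ii), stable models of order $p$ with $\mathcal E\le3$ need $B\ge\frac14\log_2\tau-O(1)$.

Almost every angle $\omega$ satisfies $|e^{id\omega}-1|\ge c_\omega d^{-2}$ for all $d\ge1$. Möbius inversion expresses the cyclotomic polynomial $\Phi_\ell$ through the factors $z^d-1$ with $d\mid\ell$, so $\ln|\Phi_\ell(e^{i\omega})|=o(\varphi(\ell))$. Moreover, $|1-\rho w|\ge\sqrt\rho\,|1-w|$ when $|w|=1$. Hence $K=O(1)$ for almost all angles. Theorem 3 then reaches any accuracy $\varepsilon\le1$ with

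$$B=\tfrac12\log_2(1/\varepsilon)+O(\ln\ln\tau),\qquad N=O\big(\ln\tau\,(\ln\ln\tau)^3\big).$$

Here the order does not depend on $\varepsilon$.

## 7. Conclusions

The precision needed by a linear predictor is governed by the past–future information and by the gain at roots of unity. We obtained the exact worst-case rate in terms of the first quantity, a characterization for each autoregressive system in terms of the second, and a near-optimal rule for choosing $B$ from $n$ and $p$.

It remains open whether these predictors can be found in polynomial time and whether the sample size condition of Theorem 7 can be removed. Switched and nonlinearly parametrized models are not covered.

## Appendix A. Technical Lemmas

A lattice is *semistable* if it has covolume one and all its sublattices have covolume at least one. We use three published facts.

- Primitive sublattices satisfy $\det(\mathcal M+\mathcal M')\det(\mathcal M\cap\mathcal M')\le\det\mathcal M\,\det\mathcal M'$ (Stuhler, 1976; Grayson, 1984). Equivalently, $\psi$ is supermodular.
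- Every lattice has a canonical filtration (same references). This is a chain of primitive sublattices from $\{0\}$ to $\mathcal L$ whose successive quotients, of ranks $r_i$, are semistable lattices scaled by factors $\rho_1<\rho_2<\cdots$.
- A semistable lattice of rank $r$ has covering radius at most $C\sqrt r$. Regev and Stephens-Davidowitz (2024, Sect. 6) prove this with $C$ proportional to the slicing constant in dimension $r$. Klartag and Lehec (2025) prove that this constant is bounded.

**Lemma 8.** *We have $\mu(\mathcal L)^2\le C\sum_ir_i\rho_i^2$. If every quotient of $\mathcal L$ of rank $r\ge1$ has covolume at most $\rho^r$, then all $\rho_i\le\rho$, and so $\mu(\mathcal L)^2\le C\rho^2\operatorname{rank}\mathcal L$.*

**Proof.** Rounding first in the quotient and then in the sublattice gives $\mu(\mathcal L)^2\le\mu(\mathcal M)^2+\mu(\mathcal L/\mathcal M)^2$. Apply this along the canonical filtration. The largest $\rho_i$ belongs to the last step, which is a quotient of $\mathcal L$. ∎

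**Lemma 9.** *Under Hypothesis 2, if $N\ge p$ and $\deg R<N$, then $\|R/A\|_\infty^2\le(N-p+2p\tau)\|R/A\|_2^2$. In particular, a predictor of any order $N$ satisfies $\|\hat A/A-1\|_\infty^2\le(N+2p\tau)\,\mathcal E(\hat A)$.*

**Proof.** Set $\lambda_i=0$ for $p<i\le N$. The functions $R/A$ have the orthonormal basis (Ninness and Gustafsson, 1997)

$$\phi_i=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{j<i}\frac{z-\bar\lambda_j}{1-\lambda_jz},\qquad1\le i\le N .$$

On the circle, $|\phi_i|^2\le2\tau$ for $i\le p$ and $|\phi_i|=1$ otherwise. The Cauchy–Schwarz inequality gives the first claim. For the second, take $R=(\hat A-A)/z$, of degree less than $\max\{N,p\}$. ∎

The next lemma is standard in the linear theory of sumsets (Bachoc et al., 2017).

**Lemma 10.** *A subspace $V\subset\mathbb Q[z]$ of dimension $r\ge1$ satisfies $\dim(V+zV)\ge r+1$. If equality holds, then $V=D\,\mathbb Q[z]_{<r}$ for some polynomial $D$.*

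**Proof.** The inequality follows by considering an element of largest degree. The equality case is clear for $r=1$. For $r\ge2$, the space $W=\{R\in V:zR\in V\}$ has dimension $r-1$, and $W+zW\subset V$. Hence $W+zW=V$, and induction applies to $W$. ∎

Let $\mathsf M(D)=\exp\frac1{2\pi}\int_0^{2\pi}\ln|D(e^{i\omega})|\,d\omega$ denote the Mahler measure.

**Lemma 11 (Classical results).**

*(a) (Strong Szegő theorem; Simon, 2005, Chap. 6.) If $g=\sum_{j\ge1}c_jz^j$ has real coefficients and is analytic on the closed unit disc, the process $e^{g(z)}\eta_t$ has $I=\frac12\sum_jjc_j^2$.*

*(b) (Dobrowolski, 1979.) There is an absolute $c>0$ such that every nonzero $D\in\mathbb Z[z]$ with $\ln\mathsf M(D)<c/\ln^3(\deg D+2)$ is $\pm z^j$ times a product of cyclotomic polynomials.*

*(c) (Rudin, 1959.) For every $p$, there are signs $s_j=\pm1$ with $\|\sum_{j=1}^ps_jz^j\|_\infty\le5\sqrt p$.*

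## Appendix B. Proof of Theorem 2

Let $d=\lfloor q\sqrt{8I_0}\rfloor$, so that $d\ge q\sqrt{2I_0}$. For $c$ in the cube $\mathcal C=[-\frac1{2q},\frac1{2q})^d$, let $g=\sum_{j=1}^dc_jz^j$ and $Y_t=e^{g(z)}\eta_t$. Lemma 11(a) gives $I\le d^2/(8q^2)\le I_0$. Every predictor has $\mathcal E(\hat A)=\|\hat Ae^g-1\|_2^2$.

Let $T_{\hat A}(c)\in\mathbb R^d$ list the coefficients of $z,\dots,z^d$ in $\hat Ae^g$. It depends only on $\hat A$ modulo $z^{d+1}$. Its $j$-th coordinate is $c_j$ plus a function of $c_1,\dots,c_{j-1}$, so $T_{\hat A}$ is a volume-preserving bijection of $\mathbb R^d$.

The sets $T_{\hat A}(\mathcal C)$ are disjoint for distinct truncations of fixed-point polynomials $\hat A$. Indeed, suppose that $T_{\hat A}(c)=T_{\hat A'}(c')$, and let $j\le d$ be the first index at which $\hat A$ and $\hat A'$ differ. Then $c_j-c'_j$ is a nonzero multiple of $1/q$, which is impossible in $\mathcal C$.

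Consequently, the set of $c\in\mathcal C$ for which some predictor has $\mathcal E(\hat A)\le R^2$ is no larger in volume than a ball of radius $R$. That volume is at most $(2\pi eR^2/d)^{d/2}$. For $R^2=d/(18q^2)$, this is less than $q^{-d}=\operatorname{vol}\mathcal C$. Some $c$ therefore has

$$\mathcal E_B\ge\frac{d}{18q^2}\ge\frac{\sqrt{I_0}}{13q}.$$

The matching upper bound is (3). ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal L_m=\mathbb Z[z]_{<m}$, with the norm $\|R/A\|_2$. Multiplication by $z$ is an isometry, and $\det\mathcal L_m=e^I$ for $m\ge p$. Set

$$\bar s=\frac I{\ln2},\qquad\theta=2\max\Big\{1,\ 2K\sqrt{\bar s/N}\Big\}.$$

We take $C_1$ large enough that $\bar s+p+1\le N/4$.

*Step 1: a lower bound on covolumes.* For every nonzero $D\in\mathbb Z[z]$ and every lattice $\mathcal M\subset D\,\mathbb Z[z]$ of rank $r$,

$$\det\mathcal M\ge\mathsf M(D)^r\ge1. \tag{9}$$

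To see this, choose a basis $DH_1,\dots,DH_r$ in which the integer polynomials $H_i$ have increasing orders of vanishing at zero. Subtract from $H_i$ any real combination of the later ones. The result $H$ has the same lowest coefficient, a nonzero integer, so $\mathsf M(H)\ge1$. Since $\mathsf M(A)=1$, Jensen's inequality gives $\|DH/A\|_2\ge\mathsf M(D)$. This bounds each Gram–Schmidt length from below and proves (9).

*Step 2: the maximizer consists of the multiples of one polynomial.* Maximizers of $\psi$ among the sublattices of $\mathcal L_m$ are primitive. By supermodularity, the sum of two maximizers is a maximizer, so there is a largest one, $\mathcal M_m$. Write its rank as $m-s_m$. For $m\ge p$, the inequality $\psi(\mathcal M_m)\ge\psi(\mathcal L_m)$ reads

$$\ln\det\mathcal M_m+s_m\ln\theta\le I .$$

With (9), this gives $s_m\le\bar s$ and $\det\mathcal M_m\le e^I$.

The intersection $\mathcal M_m\cap\mathcal M_{m+1}$ lies in $\mathcal L_m$, so its potential is at most $\psi(\mathcal M_m)$. Supermodularity then gives $\psi(\mathcal M_m+\mathcal M_{m+1})\ge\psi(\mathcal M_{m+1})$. Hence $\mathcal M_m\subset\mathcal M_{m+1}$. The same argument with $z\mathcal L_m$ in place of $\mathcal L_m$ gives $z\mathcal M_m\subset\mathcal M_{m+1}$.

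For $m\ge N/2$ we have $\mathcal M_m\ne\{0\}$, so Lemma 10 implies $s_{m+1}\le s_m$. There are more than $\bar s$ integers in $[N/2,N-1]$. One of them, which we now fix as $m$, therefore has $s_{m+1}=s_m=:s$. By the equality case of Lemma 10 and Gauss's lemma,

$$\mathcal M_m=D\,\mathbb Z[z]_{<m-s}$$

for a primitive integer polynomial $D$ of degree at most $s$.

*Step 3: this polynomial is cyclotomic.* By (9),

$$\ln\mathsf M(D)\le\frac I{m-s}\le\frac{4I}N\le\frac4{C_1\ln^3(I+2)} .$$

Since $\deg D\le I/\ln2$, Lemma 11(b) applies when $C_1$ is large. Thus $D=\pm z^jD_1$, where $D_1$ is a product of cyclotomic polynomials of total degree $d\le s$. The lattice $\mathcal M=D_1\mathbb Z[z]_{<m-s}$ is isometric to $\mathcal M_m$ and primitive in $\mathcal L_{m-s+d}$. Let

$$\Delta=\det(\mathcal L_{m-s+d}/\mathcal M)=e^I/\det\mathcal M_m .$$

*Step 4: no direction is discarded.* We claim that $\Delta\le(\theta/2)^d$. This is clear if $d=0$.

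Otherwise, let $\pi$ be the projection of $\mathbb R[z]_{<m-s+d}$ onto the orthogonal complement of $\mathcal M$, which has dimension $d$. The quotient lattice has basis $\pi1,\dots,\pi z^{d-1}$. The polynomials $z^jA$, for $0\le j<m-s+d-p$, are orthonormal, so

$$\sum_j\|\pi(z^jA)\|^2\le d. \tag{10}$$

They contain $b\ge(m-s-p)/d\ge N/(4\bar s)$ disjoint blocks of $d$ consecutive elements.

Consider the block starting at $j$. In the basis above, its projection has the matrix of multiplication by $z^jA$ on $\mathbb R[z]/(D_1)$. The determinant of this matrix has modulus $\prod_{D_1(\zeta)=0}|A(\zeta)|\ge K^{-d}$, with roots counted with multiplicity. The projected block thus spans a volume of at least $\Delta K^{-d}$.

By the Hadamard and arithmetic–geometric mean inequalities, each block contributes at least $d\,\Delta^{2/d}K^{-2}$ to (10). Hence $\Delta^{1/d}\le K/\sqrt b\le\theta/2$, as claimed.

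Since $\theta\ge2$ and $d\le s$, it follows that

$$0\ge\psi(\mathcal L_m)-\psi(\mathcal M_m)=s\ln\theta-\ln\Delta\ge s\ln2 .$$

Therefore $s=0$ and $\mathcal M_m=\mathcal L_m$.

*Step 5: rounding.* Since $\mathcal L_m$ maximizes $\psi$, all its quotients have $\psi\ge0$. The scales $\rho_i$ of its canonical filtration are thus at most $\theta$. They are at least one by (9), and $\prod_i\rho_i^{r_i}=e^I$. So the steps with $\rho_i>2$ have total rank at most $\bar s$. Lemma 8 gives

$$\mu(\mathcal L_m)^2\le C(4m+\bar s\theta^2)\le C\left(N+\frac{K^2I^2}N\right).$$

Choose $R\in\mathcal L_m$ closest to $q(A-1)/z$. Then $\hat A=1+zR/q$ belongs to $\mathcal F_{B,N}$, and $\mathcal E(\hat A)\le\mu(\mathcal L_m)^2/q^2$. ∎

## Appendix D. Proof of Theorem 6

Let $\gamma_0=\max\{5\sqrt p/q,\,4/K_0\}\le1$ and $\gamma=\lceil q\gamma_0\rceil/q$. Then $\gamma_0\le\gamma\le\min\{1,2\gamma_0\}$. With the signs of Lemma 11(c), define

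$$A_0=1-(1-\gamma)z^p,\qquad A=A_0+\frac1{2q}\sum_{j=1}^ps_jz^j .$$

On the unit circle, $|A-A_0|\le\gamma/2\le|A_0|/2$. By the maximum principle, $|A-A_0|\le\frac\gamma2\max\{1,|z|^p\}$ everywhere, so $A$ has no zero with $|z|^p(1-\gamma/2)<1$. Hypothesis 2 thus holds with $\tau=2p/\gamma\le pK_0/2$. Moreover,

$$K\le\|1/A\|_\infty\le2/\gamma\le K_0,\qquad S\le4\|1/A_0\|_2^2\le4/\gamma\le K_0 .$$

For any fixed-point predictor $\hat A$, write $(\hat A-A)/A_0=\sum_{j\ge1}e_jz^j$. Let $d_j$ be the distance from $e_j$ to $q^{-1}\mathbb Z$. Since $A_0$ has coefficients in $q^{-1}\mathbb Z$, we have $d_j=1/(2q)$ for $1\le j\le p$, and

$$e_{j+p}-(1-\gamma)e_j\in q^{-1}\mathbb Z\qquad\text{for all }j\ge1.$$

Therefore $d_{j+p}\ge d_j-\gamma|e_j|$. As $d_j\le|e_j|$, this gives $d_j^2-d_{j+p}^2\le2\gamma e_j^2$. Summing over $j$ and using $d_j\to0$ yields $p/(4q^2)\le2\gamma\sum_je_j^2$.

Finally, $|A|\le\frac32|A_0|$ on the circle, so

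$$\mathcal E(\hat A)\ge\frac49\sum_je_j^2\ge\frac p{36q^2\gamma_0}\ge\frac1{180}\min\Big\{\frac{K_0p}{q^2},\frac{\sqrt p}q\Big\}.\qquad∎$$

## Appendix E. Proof of Theorem 7

Let $X_t=(Y_{t-1},\dots,Y_{t-p})^T$ have covariance $\Sigma$, and set

$$\xi_t=\Sigma^{-1/2}X_t,\qquad G=\frac1n\sum_{t=1}^n\xi_t\xi_t^T,\qquad h=\frac1{n\sigma}\sum_{t=1}^n\xi_t\eta_t .$$

The normal equations give $\|\tilde A/A-1\|_2=\|G^{-1}h\|$. The terms of $h$ are martingale differences, so $\mathbb E\|h\|^2=p/n$.

By Lemma 9, each coordinate of $\xi_t$ has a spectral density that is bounded by $2p\tau$ and has mean one. Parseval's identity then bounds the sum of squares of every auto- or cross-covariance sequence by $2p\tau$. Isserlis' formula and the Cauchy–Schwarz inequality give $\operatorname{Var}G_{ij}\le4p\tau/n$. Hence $\mathbb E\|G-\mathrm{Id}\|_F^2\le4p^3\tau/n$.

By Markov's inequality, with probability at least $1-\delta$, both $G\succeq\frac12\mathrm{Id}$ and $\|h\|^2\le2p/(n\delta)$ hold. On this event, Lemma 9 gives

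$$\|\tilde A/A-1\|_2^2\le\frac{8p}{n\delta},\qquad\|\tilde A/A-1\|_\infty^2\le\frac{16p^2\tau}{n\delta}\le\frac14 .$$

So $\tilde A$ is stable and $\frac12|A|\le|\tilde A|\le\frac32|A|$ on the circle. Inequality (7) follows from

$$\frac{\hat A}A-1=\frac{\tilde A}A\Big(\frac{\hat A}{\tilde A}-1\Big)+\Big(\frac{\tilde A}A-1\Big).$$

The system $\tilde A$ has cyclotomic gain at most $2K$ and signal-to-noise ratio at most $4S$. By (1), its past–future information is at most $J=p\ln(4S)$. Applying (6) to $\tilde A$ gives

$$\min_{\hat A\in\mathcal F_{B,N}}\|\hat A/\tilde A-1\|_2^2\le C\,\frac{J\ln^3(J+2)}{4^B}+C\min\Big\{\frac{KJ}{4^B},\frac{\sqrt J}{2^B}\Big\}.$$

Under (8), the first term is at most $Cp/n$. The minimum is at most $p/n$, through its first argument if $K\le n/p$ and through its second otherwise. Substituting in (7) proves the theorem. ∎
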